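# Degrees of Freedom of a Communication Channel: Uniform Convergence Rates for Finite Sections

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many inputs must be examined in order to determine the degrees of freedom of a linear channel? Somaraju and Trumpf showed that the generalised singular values of a compact operator on a space with a Schauder basis are limits of those of its finite sections. Their theorem gives no rate. For a singular value of fixed index $m\ge2$, we estimate the relative error of the best $N$-dimensional section, in the worst case over all transmitter spaces and channels. For receivers in $L^p$ this error has exact order $1/\log N$ if $1<p\le2$, and $(\log N)^{-1/(p-1)}$ if $2\le p<\infty$. For $p=1$ it has order $(\log N)^{-1/2}$ up to a factor $\sqrt{\log\log N}$. For $p=\infty$ it does not tend to zero. The upper bounds need neither a basis nor compactness, and extend to all Banach receivers that are uniformly convex of power type. We also show that, for any infinite dimensional transmitter space, convergence is uniform in every equivalent norm on a Banach receiver space if and only if that space is superreflexive.

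## I. Introduction

This paper is concerned with the following question: how large a part of a channel must be inspected before its degrees of freedom are known to a given accuracy?

For a compact operator between Hilbert spaces, the first $m$ singular vectors span a section with the correct $m$th singular value. Somaraju and Trumpf [1] considered channels between arbitrary normed spaces, such as receivers that measure amplitude in the $L^1$ norm. They introduced generalised singular values, later identified with the Kolmogorov numbers [2]. Their method of computation rests on a convergence theorem [1, Theorem 3.8]: if a compact operator is restricted to the span of the first $n$ vectors of a Schauder basis, then each singular value of the restriction converges to that of the operator.

Further convergence theorems for truncations, also without rates, are proved in [3], [4]. Ullrich's inequality between $s$-numbers [5] gives sections of dimension $m$ that determine the $m$th singular value within a factor of order $m$. Relative accuracy $\eta$ has been studied for Euclidean point sets by Har-Peled and Varadarajan [6] and Panigrahy [7]. For lines through a given point, the latter obtains core-sets of size $2^{O(1/\eta^2)}$, which corresponds to an error $O((\log N)^{-1/2})$.

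In Banach spaces, the closest results concern convex problems. The dimension-free Helly theorem of [8] holds exactly in spaces of non-trivial type [9], and its rates are studied in [10]. The radius of a set in $\ell^1$ is approximated by that of a subset of dimension-independent size [11]. Approximation by a subspace is not a convex problem, so these results do not apply to it.

We prove a uniform and quantitative form of the theorem of [1] for uniformly convex receivers of power type and for $L^1$. We show that the exponents are optimal for every $L^p$, and we characterise the spaces in which uniformity holds for every equivalent norm. The index $m$ is fixed throughout, and constants may depend on it.

### A. Channel Model

A channel is a bounded linear operator $T:X\to Y$ between normed spaces over $\mathbb K=\mathbb R$ or $\mathbb C$. We call $X$ the transmitter space and $Y$ the receiver space. The admissible inputs form the closed unit ball $B_X$. For a bounded set $K\subset Y$ put
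$$d_r(K)=\inf_{\dim F\le r}\ \sup_{x\in K}\operatorname{dist}(x,F),$$
where $F$ ranges over subspaces of $Y$. By [2], the $m$th generalised singular value of a compact channel is
$$\epsilon_m(T)=d_{m-1}(TB_X).$$
We take this as the definition for all channels. A *section* is a restriction $T|_S:S\to Y$ to a finite dimensional subspace. We write $L^p$ for $L^p([0,1],\mathbb K^d)$, where $d$ is fixed and $\mathbb K^d$ is Euclidean.

### B. Outline

Section II motivates the quantity to be estimated. Section III states the results and Section IV concludes. The proofs are in the Appendix.

## II. Motivation

A useful error bound should be available before the channel is known. This suggests the following definition.

**Definition 2.1.** The *section error* of the pair $X,Y$ is
$$\Delta_{X,Y}(m,N)=\sup_T\ \inf_{\dim S\le N}\ \frac{\epsilon_m(T)-\epsilon_m(T|_S)}{\epsilon_m(T)},$$
where $T:X\to Y$ ranges over compact operators with $\epsilon_m(T)>0$.

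### A. Examples

The first example shows that $S$ must be allowed to depend on $T$.

**Example 2.1.** Let $T$ be the orthogonal projection of $\ell^2$ onto the span of $e_{n+1},\dots,e_{n+m}$. Then $\epsilon_m(T)=1$, but $T$ vanishes on $e_1,\dots,e_n$. So a prescribed basis admits no uniform rate.

The second shows that a singular value can depend on arbitrarily many signals jointly.

**Example 2.2.** In real $\ell_\infty^n$, $n\ge3$, consider the signals $e_j+e_{j+1}$, $1\le j<n$, and $e_n-e_1$. A line $\mathbb Ry$ at distance less than $1$ from the first $n-1$ signals has all coordinates of $y$ of the same sign. The last signal requires $y_1y_n<0$. Hence this set has $d_1=1$. If any one signal is deleted, a suitable sign vector $y$ gives $d_1\le1/2$.

## III. Main Results

### A. Uniformly Convex Receivers

Let $2\le q<\infty$. A Banach space $Y$ is *$q$-uniformly convex* if there is a $\kappa>0$ such that
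$$\Big\|\frac{y+z}2\Big\|^q+\kappa\Big\|\frac{y-z}2\Big\|^q\le\frac{\|y\|^q+\|z\|^q}2\qquad(y,z\in Y).\tag{1}$$
For $1<p<\infty$, scalar $L^p$ spaces satisfy (1) with $q=\max(2,p)$ [12]. So do the vector valued ones, which embed isometrically in scalar ones.

**Theorem 3.1.** *Suppose $Y$ is $q$-uniformly convex and $m\ge2$. There is a $C=C(m,q,\kappa)$ with the following property. For every normed space $X$, every bounded $T:X\to Y$ and every $N\ge3$, there is a set $\Phi\subset B_X$ of at most $N$ inputs whose span $S$ satisfies*
$$\epsilon_m(T|_S)\ \ge\ d_{m-1}(T\Phi)\ \ge\ \big(1-C(\log N)^{-1/(q-1)}\big)\,\epsilon_m(T).$$

Thus, if $\epsilon<\epsilon_m(T)$, a section of dimension $\exp(O(\eta^{1-q}))$ already has at least $m$ degrees of freedom at level $(1-\eta)\epsilon$.

### B. Amplitude Receivers

The space $L^1$ has no equivalent uniformly convex norm. Convergence is nevertheless uniform.

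**Theorem 3.2.** *For $Y=L^1$ and $m\ge2$, the conclusion of Theorem 3.1 holds with relative error $C\sqrt{\log\log N/\log N}$, where $C=C(m,d)$.*

The sections can be nested, as they are in [1].

**Corollary 3.1.** *Let $Y$ be $q$-uniformly convex or $L^1$, and let $\omega(N)$ be the corresponding rate above. For every bounded $T:X\to Y$ there is a sequence $\phi_1,\phi_2,\dots$ in $X$ such that $S_n=\operatorname{span}\{\phi_1,\dots,\phi_n\}$ satisfies*
$$0\le\epsilon_m(T)-\epsilon_m(T|_{S_n})\le C(m,Y)\,\omega(n)\,\epsilon_m(T)\qquad(m\ge2,\ n\ge3).$$
*Convergence, without a rate, holds along every increasing sequence of subspaces with dense union.*

### C. Optimality of the Rates

**Theorem 3.3.** *Let $m\ge2$ and $1\le p\le\infty$. There is a $c=c(p)>0$ such that*
$$\Delta_{\ell^1,L^p}(m,N)\ge c(\log N)^{-\alpha_p}\quad(N\ge3),\qquad
\alpha_p=\begin{cases}1/2,&p=1,\\ 1,&1<p\le2,\\ 1/(p-1),&2\le p<\infty,\\ 0,&p=\infty.\end{cases}$$

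For $1<p<\infty$ this matches Theorem 3.1 up to constants. For $p=1$ it matches Theorem 3.2 up to the factor $\sqrt{\log\log N}$, so the optimal exponent jumps at $p=1$. The examples have finite rank and domain $\ell^1$, and therefore satisfy the hypotheses of [1, Theorem 3.8].

### D. Receivers that Admit Uniform Convergence

A Banach space is *superreflexive* if every Banach space finitely representable in it is reflexive.

**Theorem 3.4.** *Let $X$ be an infinite dimensional normed space and $Y$ a Banach space.*

1. *If $Y$ is superreflexive, then $\Delta_{X,Y}(m,N)\to0$ as $N\to\infty$, for every $m\ge2$ and every equivalent norm on $Y$.*
2. *Otherwise $Y$ has an equivalent norm in which $\Delta_{X,Y}(2,N)\ge10^{-6}$ for all $N$.*

The failure in part 2 occurs even when $X$ is a Hilbert space. Theorem 3.2 shows that the change of norm cannot be omitted.

## IV. Conclusion

For uniformly convex receivers of power type and for $L^1$, each generalised singular value is determined to a given relative accuracy by a section whose dimension does not depend on the channel. For $L^p$ with $1<p<\infty$, we have found the exact order of the worst-case error at fixed index. We have not determined the dependence on $m$, or whether the factor $\sqrt{\log\log N}$ is needed for $L^1$. The results assert the existence of good sections and make no claim about the cost of finding them.

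## Appendix: Proofs of Theorems

Put $r=m-1$, and let $p',q'$ denote conjugate exponents. Positive constants $c,C$ may change from line to line. Let $\mathcal W\subset\mathbb K^r$ consist of the vectors $\pm e_j$, together with $\pm\mathrm ie_j$ in the complex case. Every real-linear functional $\ell:\mathbb K^r\to\mathbb R$ satisfies
$$|\ell(u)|\le2|u|_1\max_{w\in\mathcal W}\ell(w).\tag{2}$$

The first lemma provides coordinates whose size does not depend on $\|T\|/\epsilon_m(T)$. It uses the maximal determinant argument behind Auerbach bases and barycentric spanners [13].

**Lemma A.1.** *Let $K\subset Y$ be bounded with $1<d_r(K)<2$, and put $R=r^2(6r+5)$. There is a set $Z\subset K$ with $|Z|\le r$ and the following property. Call a linear map $J_0:\mathbb K^r\to Y$ a* root *if all $J_0e_j\in Z\cup\{0\}$. Call an $r$-dimensional subspace $F$* admissible *if $\operatorname{dist}(z,F)\le1$ for all $z\in Z$. Then every admissible $F$ is the range of a linear map $J:\mathbb K^r\to Y$ such that:*

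1. *for some root $J_0$, $\|(J-J_0)e_j\|\le1$ for all $j$;*
2. *if $x\in K$ and $\|x-Ju\|\le1$, then $|u|_1\le R$;*
3. *there is a linear $P:Y\to\ell_\infty^r$ with $\|P\|\le r$ and $PJ=I$.*

*Proof.* Choose points $a(x)$, $x\in K$, in one $r$-dimensional subspace with $\|x-a(x)\|\le2$. Choose $Z=\{z_1,\dots,z_s\}$ so that the $a(z_i)$ form a basis of $\operatorname{span}a(K)$ whose determinant is, in modulus, at least half the supremum. By Cramer's rule $a(x)=\sum\alpha_ia(z_i)$ with $|\alpha_i|\le2$. Hence $\|x-\sum\alpha_iz_i\|\le4r+2$.

Given $F$, choose $y_i\in F$ with $\|y_i-z_i\|\le1$, and an Auerbach basis $b_1,\dots,b_r$ of $F$. Among the $y_i$ and $b_j$ choose $r$ vectors with determinant of maximal modulus, and call them $Je_1,\dots,Je_r$. Property 1 holds, and all $y_i$ and $b_j$ have $J$-coordinates of modulus at most $1$. It follows that $|J^{-1}y|_\infty\le r\|y\|$ on $F$, and the Hahn–Banach theorem gives property 3. If $\|x-Ju\|\le1$, then $\|Ju-\sum\alpha_iy_i\|\le6r+3$. So $|u|_\infty\le r(6r+3)+2r$, which gives property 2. ∎

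### Theorem 3.1

*For $q$-uniformly convex receivers, $N$ inputs give relative error at most $C(\log N)^{-1/(q-1)}$.*

*Proof Outline.* As in [6], [7], we repeatedly select a signal far from a trial subspace and then move that subspace. Part a describes the move, which is a step of mirror descent [14]. Enumerating all moves would require $\exp(C\eta^{-q})$ signals. Instead, Part b combines a predicted move with rare random perturbations. Part c shows that the prediction needs only logarithmically many corrections. Part d shows that any fixed subspace is then refuted with probability at least $\exp(-C\eta^{1-q})$. Part e treats all subspaces at once by a compression argument in the spirit of [15].

*Proof.* We may assume $\epsilon_m(T)>0$. Fix $0<\eta\le1/4$ and scale $T$ so that $K=TB_X$ has $d_r(K)=1+\eta$. We construct $A\subset K$ with
$$\log|A|\le C\eta^{1-q},\qquad d_r(A)\ge1-2\eta.\tag{3}$$
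The theorem follows by taking $\eta=(C/\log N)^{1/(q-1)}$ and letting $\Phi$ contain one preimage of each point of $A$. If this $\eta$ exceeds $1/4$, the theorem is trivial after enlarging its constant. All selections below are made by fixed rules that depend only on the preceding data.

**Part a: Updates.** Fix a root $J_0$, and let $\mathcal J$ be the set of maps $J$ with all $\|(J-J_0)e_j\|\le1$. For a continuous real-linear functional $\theta$ on the maps $\mathbb K^r\to Y$, put
$$\Psi_\theta(J)=\sum_j\|(J-J_0)e_j\|^q-\theta(J).$$
By (1), minimising sequences in $\mathcal J$ are Cauchy, so there is a minimiser $J_\theta$. Applying (1) at the midpoint of $J$ and $J_\theta$ gives
$$B_\theta(J):=\Psi_\theta(J)-\Psi_\theta(J_\theta)\ge c\max_j\|(J-J_\theta)e_j\|^q\qquad(J\in\mathcal J).$$
Also $B_0(J)\le r$.

Let $f\in Y^*$ have norm one and vanish on $\operatorname{ran}J_\theta$. The *update by $(f,w)$*, where $w\in\mathbb K^r$, is $\theta'(J)=\theta(J)+\operatorname{Re}f(Jw)$. Since $f(Jw)=f((J-J_\theta)w)$,
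$$\min_{\mathcal J}\Psi_{\theta'}\ge\Psi_\theta(J_\theta)+\min_{t\ge0}(ct^q-|w|_1t).$$
Therefore
$$B_{\theta'}(J)\le B_\theta(J)-\operatorname{Re}f(Jw)+C|w|_1^{q'}\qquad(J\in\mathcal J).\tag{4}$$

**Part b: Runs.** Let $L\ge1$ be a constant to be fixed in Part d, and put
$$\xi=\eta/L,\qquad\Lambda=\xi^{1-q},\qquad n=\lceil(r\Lambda+1)/\xi\rceil.$$
Fix an $\eta$-net, of size at most $(C/\eta)^{2r}$, of the ball of radius $R+r(2R+2)$ in $\ell^r_\infty$. A *correction list* assigns an element $a_k$ of this net to at most $r\log_2(R/\eta)$ of the times $k\in\{0,\dots,n-1\}$.

A *run* is specified by a root, a correction list and a sequence $\zeta\in(\mathcal W\cup\{0\})^n$. It starts from $\theta_0=0$ and maintains a linear map $P':Y\to\ell_\infty^r$ with
$$\|P'\|\le r,\qquad|P'J_0e_j-e_j|_\infty\le r,\qquad|P'y_l-a_l|_\infty\le\eta\tag{5}$$
for all $j$ and all correction times $l$ reached so far. The run stops if no such map exists. Step $k$ is as follows.

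1. Select $x_k\in K$ at distance $D_k\ge1$ from $\operatorname{ran}J_{\theta_k}$, and let $y_k$ be its nearest point in that range. Select $f_k$ of norm one, vanishing on that range, with $f_k(x_k)=D_k$.
2. If $k$ is a correction time, choose $P'$ anew subject to (5).
3. Obtain $\theta_{k+1}$ by the update $\big(f_k,\ \Lambda^{-1}P'y_k+\Lambda^{-1/q'}\zeta_k\big)$.

Let $A(\zeta)$ consist of the points $x_k$ from all roots and all correction lists. Then $\log|A(\zeta)|\le C\log^2(1/\eta)$. Take the $\zeta_k$ independent, equal to $0$ with probability $1-\xi$ and otherwise uniform on $\mathcal W$. We will prove that for each admissible $F$,
$$\mathbb P\big(\operatorname{dist}(x,F)>1-\eta\text{ for some }x\in A(\zeta)\big)\ge\tfrac12e^{-r\Lambda}.\tag{6}$$

**Part c: Corrections.** Fix $F$ and take $J,J_0,P$ from Lemma A.1. We construct a correction list along the run with root $J_0$. Let $\tau$ be the first $k$ with $\operatorname{dist}(x_k,F)>1-\eta$, or $n$ if there is none. No corrections are made from time $\tau$ on.

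For $k<\tau$ choose $u_k$ with $\|x_k-Ju_k\|\le1-\eta$. Then $|u_k|_1\le R$ and
$$D_k\le\|x_k-J_{\theta_k}u_k\|\le2R+1,\qquad\|y_k-Ju_k\|\le2R+2.$$
Put $t_k=\|y_k-Ju_k\|+\eta$. Make a correction at time $k$ exactly when the current $P'$ satisfies
$$|(I-P'J)u_k|_\infty>4r^2t_k.\tag{7}$$
In that case choose $a_k$ within $\eta$ of $Py_k$. This is possible because $|Py_k|_\infty\le R+r(2R+2)$. The map $P$ always satisfies (5), so the run does not stop.

By (5), $|(I-P'J)e_j|_\infty\le2r$. For each correction $l$ already made,
$$|(I-P'J)u_l|_\infty=|(P-P')Ju_l|_\infty\le2r\|Ju_l-y_l\|+2\eta\le2rt_l.$$
Among the $e_j$ and these $u_l/t_l$, choose $r$ vectors whose determinant has maximal modulus $V$. If (7) holds, then $u_k/t_k$ has a coordinate of modulus greater than $2$ in this basis. So each correction at least doubles $V$. Since $1\le V\le(R/\eta)^r$, the list has the permitted length.

Whether or not a correction is made, (7) is false for the map used in the update. Hence
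$$|P'y_k-u_k|_\infty\le5r^2t_k\qquad(k<\tau).\tag{8}$$
In particular $|P'y_k|_1\le C$. All of these data depend only on $\zeta_0,\dots,\zeta_{k-1}$.

**Part d: Proof of (6).** The constants in this part do not depend on $L$. Let $k<\tau$, $a=x_k-y_k$ and $b=x_k-Ju_k$. By convexity,
$$\|(a+b)/2\|^q\ge D_k^q+\tfrac q2D_k^{q-1}\operatorname{Re}f_k(b-a).$$
Since $f_k(b-a)=-f_k(Ju_k)$, inequality (1) gives
$$qD_k^{q-1}\operatorname{Re}f_k(Ju_k)\ge D_k^q-\|b\|^q+c\|y_k-Ju_k\|^q.$$
Here $D_k^q-\|b\|^q\ge\eta$ and $D_k\le2R+1$, so $\operatorname{Re}f_k(Ju_k)\ge c(\eta+t_k^q)$.

Put $\nu=\max_{w\in\mathcal W}\operatorname{Re}f_k(Jw)$. We have $0\le\nu\le2$ because $f_k\circ J_{\theta_k}=0$. By (2), (8) and Young's inequality,
$$\operatorname{Re}f_k(JP'y_k)\ge c\eta+ct_k^q-C\nu t_k\ge c\eta-C\nu^{q'}.$$
Write $B_k=B_{\theta_k}(J)$ and $z=\Lambda^{1/q}\nu$. Then $\xi z^{q'}=\nu^{q'}\le4$ and $\Lambda^{1-q'}=\xi$. Inequality (4) yields
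$$\Lambda(B_k-B_{k+1})\ge c\eta-C_1\xi z^{q'}-C\xi+\Lambda^{1/q}\operatorname{Re}f_k(J\zeta_k)-C\mathbf 1_{\zeta_k\ne0}.$$
Keeping only the outcome $\zeta_k=0$ and an outcome attaining $\nu$, we obtain
$$\mathbb E\big[e^{\Lambda(B_k-B_{k+1})}\mid\zeta_0,\dots,\zeta_{k-1}\big]\ge e^{c\eta-C\xi-C_1\xi z^{q'}}(1-\xi+c_1\xi e^z).\tag{9}$$
Because $\xi z^{q'}\le4$ and $\xi\le1/4$,
$$e^{C_1\xi z^{q'}}\le1+C\xi z^{q'}\le1+c_1\xi e^z+C'\xi\le(1-\xi+c_1\xi e^z)e^{C''\xi}.$$
So the right side of (9) is at least $e^{c\eta-C\xi}$. Fix $L$ so large that this is at least $e^\xi$.

The process $\exp(-\Lambda B_k-k\xi)$, stopped at $\tau$, is now a submartingale. Since $B_0\le r$ and $B_k\ge0$,
$$e^{-r\Lambda}\le\mathbb P(\tau<n)+e^{-n\xi}\le\mathbb P(\tau<n)+e^{-r\Lambda-1}.$$
This proves (6).

**Part e: All subspaces.** Let $A_0=Z\cup\bigcup_\zeta A(\zeta)$, so that $\log|A_0|\le C\eta^{-q}$. For admissible $F$, with associated $J$ and $J_0$, put
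$$K_F=\{x\in A_0:\operatorname{dist}(x,F)\le1-2\eta\}.$$
Start from $\theta=0$. As long as some $x\in K_F$ has distance greater than $1-\eta$ from $\operatorname{ran}J_\theta$, select $f$ of norm one, vanishing on this range, with $f(x)>1-\eta$. If $Ju$ is nearest to $x$ in $F$, then $\operatorname{Re}f(Ju)\ge\eta$. By (2), $\operatorname{Re}f(Jw)\ge\eta/(2R)$ for some $w\in\mathcal W$. For small $c$, the update $(f,c\eta^{q-1}w)$ decreases $B_\theta(J)$ by at least $c'\eta^q$, by (4).

The process therefore ends within $C\eta^{-q}$ steps. Enlarge the final range to an $r$-dimensional subspace $F'$. Then $\operatorname{dist}(x,F')\le1-\eta$ on $K_F$. The subspace $F'$ is determined by the root and the list of pairs $(x,w)$. It thus belongs to a family $\mathcal F$, independent of $F$, with $\log|\mathcal F|\le C\eta^{-2q}$.

Let $A$ be the union of $Z$ and $\lceil C\eta^{-2q}e^{r\Lambda}\rceil$ independent copies of $A(\zeta)$. By (6) and a union bound, we can choose these so that every admissible member of $\mathcal F$ has distance greater than $1-\eta$ from some point of $A$. Also $\log|A|\le C\eta^{1-q}$.

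Suppose an $r$-dimensional $F$ were within $1-2\eta$ of every point of $A$. Then $F$ would be admissible and $A\subset K_F$. So $F'$ would be admissible and within $1-\eta$ of every point of $A$, a contradiction. This proves (3). ∎

### Theorem 3.2

*For the receiver $L^1$, $N$ inputs give relative error at most $C\sqrt{\log\log N/\log N}$.*

*Proof.* We replace mirror descent by a betting scheme, as in [16], carried out at each point of $[0,1]$. Every selected signal supplies fresh capital.

Scale $K=TB_X$ so that $d_r(K)=1+\eta$, where $0<\eta<1$. Let $n\ge16$ and $\gamma=\sqrt{\log n/n}\le1/2$. Using the real coordinates of matrices, identify linear maps $H:\mathbb K^r\to Y$ with integrable $\mathbb R^D$-valued functions, where $D\le2rd$. For $f\in B_{Y^*}$ and $w\in\mathcal W$ there is an $\mathbb R^D$-valued function $g$ with
$$\operatorname{Re}f(Hw)=\int\langle g,H\rangle\ \text{ for all }H,\qquad|g|_\infty\le1\text{ pointwise}.\tag{10}$$

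Given a root $J_0$ and a word $(w_1,\dots,w_n)\in\mathcal W^n$, define the following objects recursively, again by fixed rules. For $1\le a\le D$ put
$$W_k^{l,a,\pm}=\frac{\rho_l}n\prod_{l<i\le k}(1\pm\gamma g_{i,a}),\qquad H_{k,a}=\gamma\sum_{l<k}\big(W_{k-1}^{l,a,+}-W_{k-1}^{l,a,-}\big).$$
Select $x_k\in K$ and a norm one functional $f_k$, vanishing on $\operatorname{ran}(J_0+H_k)$, with $f_k(x_k)\ge1$. Let $\rho_k$ be the sum of the pointwise norms of an Auerbach basis of $\operatorname{span}(x_k,\operatorname{ran}J_0)$. Then $\int\rho_k\le r+1$, and every $z$ in this span satisfies $|z|\le\|z\|\rho_k$ almost everywhere. Finally, let $g_k$ correspond to $(f_k,w_k)$ by (10). Telescoping gives
$$\sum_k\langle g_k,H_k\rangle=\sum_{l,a,\pm}\big(W_n^{l,a,\pm}-\rho_l/n\big).\tag{11}$$

Let $A$ consist of $Z$ and the $x_k$ from all roots and words, so that $\log|A|\le Cn$. Suppose an $r$-dimensional $F$ is within $1-\eta$ of every point of $A$. Take $J,J_0$ from Lemma A.1, and put $H=J-J_0$ and $h=|H|_1$ pointwise. Then $\int h\le C$.

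We choose a word one letter at a time. The set $G_k=\{\max_{l\le k}\rho_l\ge h/n\}$ depends only on $w_1,\dots,w_{k-1}$. Choose $u$ with $\|x_k-Ju\|\le1-\eta$, and put $z=x_k-J_0u$. Then $|u|_1\le R$ and $\|z\|\le R+1$, so $\int_{G_k^c}|z|\le C/n$. Since $f_k(z)=f_k(x_k)+f_k(H_ku)$,
$$1-\eta\ge\operatorname{Re}f_k\big(\mathbf 1_{G_k}(z-Hu)\big)\ge1-C/n-\operatorname{Re}f_k\big((\mathbf 1_{G_k}H-H_k)u\big).$$
By (2) we can choose $w_k$ so that
$$\eta-C/n\le2R\int\langle g_k,\mathbf 1_{G_k}H-H_k\rangle.\tag{12}$$

Consider a point that first belongs to $G_k$ when $k=l$, and put $t=|\sum_{i>l}g_i|_\infty$ there. Then $\sum_k\langle g_k,\mathbf 1_{G_k}H\rangle\le h(1+t)$. Since $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, one of the nonnegative numbers $W_n^{l,a,\pm}$ is at least $hn^{-3}e^{\gamma t}$. Moreover,
$$t-n^{-3}e^{\gamma t}\le\gamma^{-1}\log(n^3/\gamma)\le C\sqrt{n\log n}.$$
By (11),
$$\sum_k\langle g_k,\mathbf 1_{G_k}H-H_k\rangle\le Ch\sqrt{n\log n}+\frac{2D}n\sum_l\rho_l.$$
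This also holds at points that lie in no $G_k$. Integrating and using (12) gives $\eta\le C_0\sqrt{\log n/n}$, with $C_0$ independent of $\eta$.

Hence $d_r(A)\ge1-\eta$ for $\eta=2C_0\sqrt{\log n/n}$. Take $n=\lfloor c\log N\rfloor$, and absorb small $N$ into the constant. ∎

### Corollary 3.1

*The sections can be nested.*

*Proof.* At stage $j\ge2$, list the sets $\Phi$ obtained for $N=2^j$ and $2\le m\le j$. The stages up to $j$ contain at most $8^j$ vectors. Use stage $j=\lfloor\log_8n\rfloor$ when $j\ge m$, and absorb smaller $n$ into $C(m,Y)$. For the last assertion, approximate the finitely many points of $\Phi$ from the unit balls of the given subspaces. Moving each point of a set by at most $\delta$ changes $d_r$ by at most $\delta$. ∎

### Theorem 3.3

*For $m\ge2$ and $N\ge3$ we have $\Delta_{\ell^1,L^p}(m,N)\ge c(\log N)^{-\alpha_p}$.*

The next lemma reduces the theorem to a statement about lines.

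**Lemma A.2.** *Let $K$ be a subset of the unit ball of $\ell_p^k$ with $d_1(K)\ge\rho_1>\rho_0\ge0$. Suppose a random line $\mathbf F$, taking finitely many values, satisfies $\mathbb P(\operatorname{dist}(x,\mathbf F)>\rho_0)\le\beta$ for all $x\in K$. Then*
$$\Delta_{\ell^1,L^p}(m,N)\ge\rho_1-\rho_0-N\beta.$$

*Proof.* The space $\ell_p^k\oplus_p\ell_p^{r-1}$ is isometric to the range of a norm one projection in $L^p$, so widths may be computed in it. Let $K_L$ consist of $K$ and $L$ times the unit vectors of the second summand.

An optimal $r$-dimensional subspace for $K_L$ is within $1/L$ of these unit vectors. Any limit of such subspaces as $L\to\infty$ therefore has the form $F_1\oplus\ell_p^{r-1}$, with $F_1$ a line in $\ell_p^k$. Compactness of the Grassmannian gives $\liminf_Ld_r(K_L)\ge\rho_1$.

Let $(x_j)$ be a dense sequence in $K_L$, and define $T$ on $\ell^1$ by $Te_j=x_j$. Then $\epsilon_m(T)=d_r(K_L)$. If $\dim S\le N$, summing the moduli of an Auerbach basis of $S$ gives numbers $\omega_j$ with $\sum\omega_j\le N$ and $|a_j|\le\omega_j$ for all $a\in B_S$. With $F=\mathbf F\oplus\ell_p^{r-1}$,
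$$\sup_{a\in B_S}\operatorname{dist}(Ta,F)\le\rho_0+\sum_j\omega_j\mathbf 1\{\operatorname{dist}(x_j,F)>\rho_0\}.$$
Taking expectations gives $\epsilon_m(T|_S)\le\rho_0+N\beta$. Now let $L\to\infty$ and use $\rho_1\le1$. ∎

*Proof of the theorem.* For $p<\infty$ and large $n$, we construct examples with $\rho_1-\rho_0\ge cn^{-\alpha_p}$ and $\beta\le Ce^{-cn}$. Taking $n=\lceil C'\log N\rceil$ with $C'$ large then suffices. Below, $\tau$ is uniform on $\{\pm1\}^n$. Discrete cubes carry the uniform probability measure, and $\varepsilon_i$ are their coordinate functions.

**Case $1<p<\infty$.** Put $q=\max(2,p)$ and $\delta=\frac12n^{-1/q}$. If $p\ge2$, let $b_0,\dots,b_n$ be the unit vectors of $\ell_p^{n+1}$ and $f_0,\dots,f_n$ the coordinate functionals. If $p<2$, work in $L^p(\{\pm1\}^n)$ with $b_0=f_0=1$ and $b_i=f_i=\varepsilon_i$. The random line is spanned by
$$y_\tau=b_0+2\delta\sum_{i=1}^n\tau_ib_i,\qquad\|y_\tau\|\le\sqrt2.$$
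Consider the functionals

- (a) $f_0$;
- (b) $f_i-sf_0$, with $1\le i\le n$ and $|s|\le\delta$;
- (c) $(n\delta)^{-1}\sum_{i=1}^n\sigma_if_i-sf_0$, with $|\sigma_i|=1$ and $s\ge1$.

Every vector $y$ is annihilated by one of them. Indeed, if (a) and (b) fail, then all $|f_i(y)/f_0(y)|>\delta$, and (c) applies with suitable phases. Let $K$ consist of the unit vectors $x_f$ with $f(x_f)=\|f\|$, for $f$ in this list. Then $d_1(K)=1$.

In (c) we have $\|f\|\le C+s$, using Khintchine's inequality if $p<2$. Also $f(y_\tau)=\frac2n\sum\sigma_i\tau_i-s$. By Hoeffding's inequality, $|f(y_\tau)|\ge s/2\ge c\|f\|$ except with probability $e^{-n/32}$. Uniform smoothness of $L^p$ then gives $\operatorname{dist}(x_f,\mathbb Ky_\tau)\le1-c$. In (a) the same bound holds for every $\tau$.

In (b) we always have $|f(y_\tau)|\ge\delta$. The vector $x=|f|^{p'-2}\bar f$ is a positive multiple of $x_f$, with norm between two constants. Furthermore,
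$$\int|x|^{p-2}|y_\tau|^2\le C\delta^{(q-2)/(q-1)}.$$
For $p>2$ this holds because the left side is $4\delta^2+|s|^{(p-2)/(p-1)}$. For $p\le2$ it follows from $\|y_\tau\|_2^2=2$, together with $|f|\ge1/2$ when $p<2$.

We use the scalar inequality
$$|a-b|^p\le|a|^p-p\operatorname{Re}(|a|^{p-2}\bar ab)+C|a|^{p-2}|b|^2+C|b|^p\mathbf 1_{p>2}.$$
It follows from Taylor's theorem if $p\ge2$, and from concavity of $s^{p/2}$ if $p<2$ and $a\ne0$. Choose $t$ with $|t|=\lambda\delta^{1/(q-1)}$ and $tf(y_\tau)>0$, where $0<\lambda\le1$. Then
$$\|x-ty_\tau\|^p\le\|x\|^p-(p\lambda-C\lambda^2)\delta^{q'}.$$
A small fixed $\lambda$ gives $\operatorname{dist}(x_f,\mathbb Ky_\tau)\le1-cn^{-1/(q-1)}$, as required.

**Case $p=1$.** Work on $\{\pm1\}^M$, with $M\ge n$ so large that $\xi:=2(2^n+1)2^{-M}\le0.01/\sqrt n$. Put
$$h_\tau=\sin\Big(n^{-1/2}\sum_{i\le n}\tau_i\varepsilon_i\Big),\qquad y_\tau=1+h_\tau,\qquad\rho_1=1-\frac{0.07}{\sqrt n},\qquad\rho_0=1-\frac{0.16}{\sqrt n}.$$
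For each $y$ we find an $x$ in the unit ball with $\operatorname{dist}(x,\mathbb Ky)\ge\rho_1$ and $\mathbb P(\operatorname{dist}(x,\mathbb Ky_\tau)>\rho_0)\le Ce^{-cn}$. These points form $K$.

The point $x$ is obtained by rounding a function $f$ with $|f|\le1$. Consider the functions of modulus at most $1$, real if $f$ is real, that have the same integrals as $f$ against $y$ and all $y_\tau$. Let $\tilde f$ be an extreme point of this set. There are at most $2(2^n+1)$ real constraints. Hence $|\tilde f|=1$ outside a set of measure at most $\xi$, since otherwise a small perturbation of either sign would remain in the set.

Let $x$ be the complex conjugate of $\tilde f$. Testing against $\tilde f$ gives
$$\|x-ty\|\ge1-\xi-|t|\Big|\int fy\Big|.\tag{13}$$
For $|t|\le1/2$ we have $\|x-ty_\tau\|\le\int|1-t\tilde fy_\tau|+2\xi$. Put $I_\tau=\int fy_\tau$. Take $t=\bar I_\tau/4$ and apply the Cauchy–Schwarz inequality, or take $t=\pm1/2$ if $f$ is real. This gives
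$$\operatorname{dist}(x,\mathbb Ky_\tau)\le\begin{cases}1-|I_\tau|^2/8+2\xi&\text{always},\\1-|I_\tau|/2+2\xi&\text{if }f\text{ is real}.\end{cases}\tag{14}$$
Let $\lambda=10^{-4}$. There are two situations.

*Situation 1: $\operatorname{dist}(1,\mathbb Ky)\ge\lambda$.* Choose $f$ with $|f|\le1$, $\int fy=0$ and $\int f\ge\lambda$. By (13), $\operatorname{dist}(x,\mathbb Ky)\ge\rho_1$.

If $\tau,\tau'$ have Hamming distance $\ell$, then
$$\Big|\int h_\tau h_{\tau'}\Big|=\tfrac12\big|\cos^\ell(2/\sqrt n)-\cos^{n-\ell}(2/\sqrt n)\big|\le|\langle\tau,\tau'\rangle|/n.$$
Put $s=\lambda/2$. Among the $\tau$ with $|\int fh_\tau|\ge s$, take a maximal family whose pairwise inner products have modulus at most $ns^2/2$. If it has $k$ members, the Gram matrix of the corresponding $h_\tau$ has norm at most $1+ks^2/2$. Hence $ks^2\le1+ks^2/2$, so $k\le2/s^2$.

By maximality and Hoeffding's inequality, $|\int fh_\tau|\ge s$ has probability at most $4s^{-2}e^{-ns^4/8}$. For all other $\tau$ we have $|I_\tau|\ge\lambda/2$, and (14) gives distance at most $\rho_0$ when $n$ is large.

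*Situation 2: after scaling, $\|y-1\|<\lambda$.* Put $B=\{|y-1|>1\}$ and $v=y\mathbf 1_{B^c}-1$. Then $B$ has measure at most $\lambda$, and $\|v\|_2^2\le\lambda$. In terms of Walsh coefficients put
$$\beta_i^2=\sum_{I\ni i}\widehat{\mathbf 1_B}(I)^2/|I|.$$
By Parseval's identity, some $i\le n$ satisfies $|\hat v(\{i\})|^2+\beta_i^2\le2\lambda/n$. Take $f=\varepsilon_i\mathbf 1_{B^c}$, so that $\int fy=\hat v(\{i\})$. A nearest point $ty$ to $x$ has $|t|\le4$. Thus (13) gives $\operatorname{dist}(x,\mathbb Ky)\ge\rho_1$.

Write $y_\tau=a+\varepsilon_ib$, where $a,b$ do not depend on $\varepsilon_i$. Then $|b|\le n^{-1/2}$. The same bound for each of the first $n$ coordinates gives $\sum_I|I|\hat y_\tau(I)^2\le1$. Also $\|y_\tau\|_2^2\le2$. Therefore
$$\Big|\int_B\varepsilon_iy_\tau\Big|\le\int_B|b|+\Big|\sum_{I\not\ni i}\widehat{\mathbf 1_B}(I\cup\{i\})\hat y_\tau(I)\Big|\le\frac\lambda{\sqrt n}+\sqrt3\,\beta_i\le\frac{0.025}{\sqrt n}.$$
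On the other hand,
$$\Big|\int\varepsilon_iy_\tau\Big|=\sin(n^{-1/2})\cos^{n-1}(n^{-1/2})\ge0.4/\sqrt n.$$
So $|I_\tau|\ge0.375/\sqrt n$ for every $\tau$, and the second bound in (14) gives distance at most $\rho_0$.

**Case $p=\infty$.** In $\ell_\infty^{n+1}$, let $K$ consist of the following vectors, where $|\lambda|=1$ and $1\le j\le n$:
$$e_0-\lambda e_j\ \ (|\operatorname{Re}\lambda|\le2^{-1/2}),\qquad e_{j-1}-\lambda e_j\ \ (\operatorname{Re}\lambda\le0),\qquad e_0-\lambda e_n\ \ (\operatorname{Re}\lambda\ge0).$$
The vector $e_i-\lambda e_j$ has distance $1$ from $\mathbb Ky$ if $y_iy_j=0$ or if $y_j/y_i$ has phase $\lambda$. Suppose all points of $K$ had distance less than $1$. By induction on $j$, the first two families would force $|\arg(y_j/y_0)|<\pi/4$. This contradicts the third family, so $d_1(K)=1$.

Choose $k$ uniformly from $\{1,\dots,n\}$. Let $y_j=1$ for $j<k$ and $y_j=-1$ otherwise. Unless $x$ belongs to the second family with $j=k$, its two nonzero ratios $x_l/y_l$ make an angle of at most $3\pi/4$. Taking $t$ on their bisector with $|t|=\cos(3\pi/8)$ gives $\|x-ty\|\le\sin(3\pi/8)$. Apply Lemma A.2 with $\beta=1/n$ and let $n\to\infty$. ∎

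### Theorem 3.4

*For infinite dimensional $X$, convergence is uniform in every equivalent norm on the Banach space $Y$ exactly when $Y$ is superreflexive.*

*Proof.* **Part 1.** Let $\|\cdot\|$ be any equivalent norm. By Pisier's theorem [17], a superreflexive space has an equivalent $q$-uniformly convex norm $|\cdot|$ for some $q$. For each $\gamma>0$, the norm $(\|y\|^q+\gamma|y|^q)^{1/q}$ satisfies (1) with some $\kappa>0$. Its ratio to $\|y\|$ tends uniformly to $1$ as $\gamma\to0$. Apply Theorem 3.1 to this norm, let $N\to\infty$, and then let $\gamma\to0$.

**Part 2.** We use two classical results.

- By James's theorem [18], a space that is not superreflexive contains, for every $n$, vectors $z_0,\dots,z_n$ of norm at most $1$ with functionals $g_j$ of norm at most $2$ such that $g_j(z_k)=\mathbf 1_{j\le k}$.
- By Dvoretzky's theorem [19], an infinite dimensional space contains almost Euclidean subspaces of every finite dimension. In particular it contains $b_0,\dots,b_n$ with $\|\sum a_jb_j\|\le|a|_2$ and biorthogonal functionals $h_j$ of norm at most $2$.

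For $n=2,3,\dots$ choose alternately one system of each kind, as follows. Let $E$ be the span of all vectors chosen earlier. Intersect the kernels of all earlier functionals and of finitely many norm one functionals that norm $E$ within a factor $2$. The resulting subspace $Y'$ has finite codimension, so it is not superreflexive. It satisfies $\|y\|\le3\|e+y\|$ for $e\in E$ and $y\in Y'$. Choose the next system in $Y'$, and extend its functionals to $Y$ so that they vanish on $E$ and have norm at most $6$.

For each $n$ put $f_j=g_j+h_j$. These functionals are uniformly bounded, vanish on the vectors belonging to other values of $n$, and satisfy
$$f_j(z_k)=\mathbf 1_{j\le k},\qquad f_j(b_i)=\delta_{ij}.$$
With $e_{n+1}=0$, let $\mathcal C_n$ consist of all Euclidean unit vectors in $\mathbb K^{n+1}$ that are multiples of one of
$$e_0,\qquad e_j-se_0\ \ (1\le j\le n,\ \tfrac14\le|s|\le\tfrac34),\qquad e_j-e_{j+1}-se_0\ \ (0\le j\le n,\ |s|\ge\tfrac12).$$
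For $c\in\mathcal C_n$ put $f_c=\sum c_jf_j$. Each $c$ has at most three nonzero entries, so
$$\|y\|_*=\max\Big\{\|y\|/4,\ \sup_n\sup_{c\in\mathcal C_n}|f_c(y)|\Big\}$$
is an equivalent norm. We give $Y$ this norm.

Fix $N$ and take $n$ large. Dvoretzky's theorem in $X^*$ gives a contraction $Q:X\to\ell_2^{n+1}$ with $\|Q^*c\|\ge(1-10^{-7})|c|_2$. Put $Ua=\sum a_jb_j$ and $T=UQ$. Then $f_c(Ua)=c\cdot a:=\sum c_ja_j$.

Every $y$ is annihilated by some $f_c$ with $c\in\mathcal C_n$. This is clear if $f_0(y)=0$. Otherwise put $v_j=f_j(y)/f_0(y)$ and $v_{n+1}=0$, and take the last $j$ with $|v_j|>3/4$. Either $1/4\le|v_{j+1}|\le3/4$ or $|v_j-v_{j+1}|\ge1/2$, and each alternative supplies $c$. Consequently $\epsilon_2(T)\ge1-10^{-7}$.

Now let $\dim S\le N$. The orthogonal projection onto $QS$ has trace at most $N$. So there is a $k$ with $1\le k<n$ such that $|a_k|^2+|a_{k+1}|^2\le2N/(n-1)$ for all $a\in QB_S$.

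Inspection of the three families gives $|f_c(z_k)|\ge1/5$, except possibly in the third family with $j=k$ and $|s|\le2$. In that case $|c\cdot a|\le\sqrt{2/3}+\sqrt{2N/(n-1)}\le0.9$. Hence, for $a\in QB_S$,
$$|c\cdot a|>0.9\quad\Longrightarrow\quad|f_c(z_k)|\ge1/5.\tag{15}$$

Fix such an $a$ and put $\delta=10^{-4}$. If all $|c\cdot a|\le1-\delta$, then $\|Ua\|_*\le1-\delta$. Otherwise choose $c^0\in\mathcal C_n$ with $c^0\cdot a>1-\delta$. By (15) there is a $t$ with $|t|=\delta/4$ and $tf_{c^0}(z_k)\ge|t|/5$.

Consider any $c\in\mathcal C_n$, with its phase chosen so that $c\cdot a\ge0$. If $c\cdot a\le1-\delta$, then $|f_c(Ua-tz_k)|\le1-\delta/2$. If not, both $c$ and $c^0$ are within $\sqrt{2\delta}$ of $\bar a$. Since $c-c^0$ has at most six nonzero entries, $|c-c^0|_1\le2\sqrt{12\delta}<1/10$. Thus $\operatorname{Re}\,tf_c(z_k)\ge|t|/10$ and
$$|f_c(Ua-tz_k)|^2\le1-0.18|t|+3|t|^2\le1-|t|/10.$$
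Also $\|Ua-tz_k\|/4\le1/2$, and the functionals belonging to other values of $n$ vanish on this vector.

So every point of $TB_S$ is within $1-\delta/80$ of $\mathbb Kz_k$. It follows that $\epsilon_2(T|_S)\le(1-10^{-6})\epsilon_2(T)$. ∎
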